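\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[boxruled,lined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{| #1 \rangle}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\corr}{cor}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rej}{rej}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{The quantum query complexity of learning corrupted polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a finite field $\F_q$ and a degree $d \ge 2$. We consider the problem of finding a multilinear polynomial of degree $d$ in $n$ variables whose correlation with an arbitrary oracle function is within $\eps$ of the best possible, where $2^{-n/3} \le \eps \le 1/8$. Its classical query complexity is $\Theta(n^d/\eps^2)$. We prove that $\Omega(n^{d-1}/\eps)$ quantum queries are necessary and that $n^{d-1}\poly(1/\eps)$ are sufficient. For $q=2$, where the task is to find an almost nearest Reed-Muller codeword, we match the lower bound whenever $\eps \ge n^{-c}$, for a constant $c>0$ depending on $d$. A restriction of this kind is unavoidable: for $q=2$ we prove a second lower bound of $\Omega(\eps^{-2+2/(2^d+1)})$ queries. Our algorithms are not time-efficient.
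\end{abstract}


\section{Introduction}

Low-degree polynomials can be learned with fewer quantum queries than classical ones. Extending the Bernstein-Vazirani algorithm~\cite{bv}, Montanaro~\cite{montanaro} showed that $\Theta(n^{d-1})$ quantum queries are necessary and sufficient to learn a multilinear polynomial of constant degree $d$ in $n$ variables, compared with $\Theta(n^d)$ classically. In particular, this many queries identify a binary Reed-Muller codeword. His algorithm assumes that the codeword is given without errors. Here we study how far the result can be extended when the oracle has been corrupted, possibly by an adversary and possibly to the point where it barely resembles a polynomial.

Throughout, the field size $q$ and the degree $d \ge 2$ are constants, on which all implied constants may depend. Let $\cP_k$ be the space of multilinear polynomials $\F_q^n \to \F_q$ of degree at most $k$. For functions $f,g:\F_q^n \to \F_q$, define
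\[ \corr(f,g) = \frac{q \Pr_x[f(x)=g(x)] - 1}{q-1}, \qquad \opt(g) = \max_{f \in \cP_d} \corr(f,g). \]
Thus the correlation is 1 for equal functions, and 0 for functions that agree as often as chance would predict. Some constant function always has nonnegative correlation with $g$. We say that an algorithm {\em $\eps$-decodes} if, for every oracle $g$, with probability at least $2/3$ it outputs $f \in \cP_d$ such that $\corr(f,g) \ge \opt(g) - \eps$. This is proper agnostic learning under the uniform distribution, with membership queries. When $q=2$, $\cP_d$ is the Reed-Muller code of order $d$, and we are asking for a codeword whose relative distance from $g$ is within $\eps/2$ of the minimum. No bound on this minimum is assumed. It may be far beyond the list-decoding radius, in which case there can be exponentially many valid answers.

Classically, $O(n^d/\eps^2)$ queries at random points estimate $\corr(f,g)$ to within $\eps/2$ for all $f \in \cP_d$ at once, by Hoeffding's inequality and a union bound. To show that this is optimal we need the following count, in which $\chi(z) = e^{2\pi i \Tr(z)/p}$ is the usual additive character of $\F_q$ and $p$ is the characteristic. The count is essentially known~\cite{klp,ss}; a proof is included in Appendix~\ref{sec:count}.

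\begin{lem}
\label{lem:count}
Let $2 \le k \le d$ and $0<\alpha \le 1$. At most $2^{O(N^{k-1}\log(2/\alpha))}$ multilinear polynomials $R:\F_q^N \to \F_q$ of degree at most $k$ satisfy $|\E_x \chi(R(x))| \ge \alpha$.
\end{lem}

All of our lower bounds use the same {\em random instance}. Let $n$ be large, let $2^{-n/3} \le \eps \le 1/8$, and set $\delta = 4\eps$. Choose $f \in \cP_d$ uniformly. Independently for each $x$, let $g(x)$ be $f(x)$ with probability $\delta$, and a uniformly random element of $\F_q$ otherwise. By Hoeffding's inequality, with probability $1-o(1)$ we have $|\corr(f',g) - \delta \corr(f',f)| \le \eps$ for all $f' \in \cP_d$. In that event $\opt(g) \ge 3\eps$, and any valid output $f'$ has $\corr(f',f) \ge 1/4$. Call an output with $\corr(f',f) \ge 1/4$ {\em successful}, so that an $\eps$-decoding algorithm is successful with probability at least $0.6$. On the other hand, since
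\begin{equation}
\label{eq:cor}
\corr(f',f) = \E_{a \neq 0}\, \E_x\, \chi\big(a(f(x)-f'(x))\big),
\end{equation}
Lemma~\ref{lem:count} shows that any fixed output is successful with probability at most
\[ \gamma := \max_{f' \in \cP_d} \Pr_f[\corr(f',f) \ge 1/4] = 2^{-\Omega(n^d)}. \]
Given $f$, the answer to a classical query at a new point has relative entropy $O(\delta^2)$ with respect to the uniform distribution. So $T$ queries reveal $O(T\eps^2)$ bits about $f$, while Fano's inequality requires $0.6\log_2(1/\gamma)-1$ bits. Hence $T = \Omega(n^d/\eps^2)$.

A quantum algorithm has access to the unitary $\ket{x}\ket{y} \mapsto \ket{x}\ket{y+g(x)}$. The argument from Holevo's theorem in~\cite{montanaro} takes no account of noise. The following proposition strengthens its conclusion by a factor of $1/\eps$.

\begin{prop}
\label{prop:lower}
Fix $q$ and $d \ge 2$, and let $2^{-n/3} \le \eps \le 1/8$. Every quantum algorithm that $\eps$-decodes makes $\Omega(n^{d-1}/\eps)$ queries.
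\end{prop}

\begin{proof}
Run a $T$-query algorithm on the random instance, with measurements deferred to the end. For fixed $f$, purify $g$ by storing each value $g(x)$ in its own register, in the state $\ket{\nu_{f(x)}} = \sum_z \sqrt{\Pr[g(x)=z \mid f]}\,\ket{z}$. A query is now a unitary $O$, independent of $f$, which adds the contents of the $x$'th register to $y$.

Each $\ket{\nu_a}$ is within distance $\sqrt{q}\,\delta$ of the uniform superposition $\ket{u}$. So there is a rotation $V_a$ with $V_a\ket{u} = \ket{\nu_a}$ and $\|V_a - I\| \le \sqrt{q}\,\delta$. Let $V = \bigotimes_x V_{f(x)}$. As $V$ does not act on the algorithm's registers, the output distribution is unchanged if every purifying register starts in $\ket{u}$ and every query is replaced with $V^\dagger O V$. When the query point is $x$, all factors of $V$ other than the $x$'th cancel. Therefore
\[ V^\dagger O V = O + E_f, \qquad E_f = \sum_{x \in \F_q^n} \sum_{a \in \F_q} [f(x)=a]\, E_{x,a}, \qquad \|E_f\| \le \lambda := 2\sqrt{q}\,\delta, \]
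where the operators $E_{x,a}$ do not depend on $f$.

Expand the final state according to the number $j$ of factors $E_f$, and put $k = \lceil 6\lambda T \rceil + 2$. The terms with $j>k$ have total norm at most $\sum_{j>k} \binom{T}{j}\lambda^j \le \sum_{j>k} 2^{-j} \le 1/4$. The sum $\phi_f$ of the other terms has norm at most $5/4$. It is a polynomial of degree at most $k$ in the $q^{n+1}$ indicators $[f(x)=a]$, with fixed vectors as coefficients. So all the $\phi_f$ lie in one subspace of dimension $D \le (q^{n+1}+1)^k$. Let $P$ project onto this subspace, and let $\Pi_f$ project onto the successful outputs. Since $\E_f \Pi_f \preceq \gamma I$,
\[ \E_f \|\Pi_f \phi_f\|^2 \le 2\, \E_f \tr(\Pi_f P) \le 2D\gamma. \]
It follows that $\sqrt{0.6} \le \sqrt{2D\gamma} + 1/4$. Thus $D = 2^{\Omega(n^d)}$, so $k = \Omega(n^{d-1})$ and $T = \Omega(n^{d-1}/\eps)$.
\end{proof}

One might expect the truth to be much worse. The algorithm of~\cite{montanaro} takes $d-1$ discrete derivatives, and on the random instance each of them squares the correlation. Our main result is that the factor of $n$ can nevertheless be saved over every fixed field, and that over $\F_2$ the lower bound is attained.

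\begin{thm}
\label{thm:main}
Fix $q$ and $d \ge 2$, and let $0 < \eps \le 1$.
\begin{enumerate}
\item[(a)] There is a quantum algorithm that $\eps$-decodes using $O(n^{d-1}\eps^{-2^{d+1}})$ queries.
\item[(b)] If $q=2$, there is one that uses $O(n^{d-1}/\eps + n^{d-2}/\eps^{C})$ queries, where $C$ depends only on $d$.
\end{enumerate}
In particular, for $q=2$ and $n^{-1/C} \le \eps \le 1/8$, the quantum query complexity is $\Theta(n^{d-1}/\eps)$.
\end{thm}

In this range the quantum speedup is $\Theta(n/\eps)$, and adversarial errors cost only a constant factor more than random ones. It is natural to ask whether the second term in (b) can be dropped. It cannot.

\begin{thm}
\label{thm:small}
Let $q=2$, fix $d \ge 2$, and let $2^{-n/3} \le \eps \le 1/8$. Every quantum algorithm that $\eps$-decodes makes $\Omega(\eps^{-2+2/(2^d+1)})$ queries.
\end{thm}

This bound is at least $\Omega(\eps^{-8/5})$, so it is polynomially larger than $n^{d-1}/\eps$ already at $\eps = n^{-2d}$. Its exponent approaches the classical value of 2 exponentially fast in $d$. We do not determine the exact complexity for $\eps < n^{-1/C}$, or the exact dependence on $\eps$ for $q>2$.

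Decoding with $d=1$ and $q=2$ is the Goldreich-Levin problem~\cite{gl}, for which Adcock and Cleve~\cite{ac} gave an $O(1/\eps)$-query quantum algorithm that also uses an equivalence oracle. Time-efficient classical analogues have been developed for quadratics~\cite{tw,bcs,pfr} and cubics~\cite{klt}; for instance, the quadratic algorithm of~\cite{bcs} makes $n^2 \log n\,(1/\eps)^{O(\log(1/\eps))}$ queries. The closest quantum results that we know of concern $d=2$. Chen, Gong, Ye and Zhang~\cite{cgyz} agnostically learn stabilizer states from a number of copies that is linear in $n$ and quasipolynomial in the inverse fidelity, and~\cite{implicit} obtains implicit access to a correlated quadratic with $\widetilde{O}_\eps(1)$ quantum queries. For $d=2$, then, our contribution is the dependence on $\eps$. For $d \ge 3$ we know of no earlier algorithm that $\eps$-decodes with $o(n^d)$ queries, even for a small constant $\eps$. Uncorrupted degree $d$ phase states can be learned from $O(n^{d-1})$ copies~\cite{abdy}, and the agnostic version of that problem is raised in~\cite{adgo}. Our algorithms use queries, so they do not settle it.

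The proof of Proposition~\ref{prop:lower} combines purification of the oracle~\cite{zhandry} with a truncated expansion of the kind used for fractional queries~\cite{cgmsy} and the dimension count of Farhi et al.~\cite{farhi}. Other borrowed ideas are credited where they are used.


\section{Proof of Theorem \ref{thm:main}}

For $w \in \F_q^n$, write $\Delta_w g(x) = g(x+w)-g(x)$. The operator $\Delta_w$ maps $\cP_k$ into $\cP_{k-1}$, and
\begin{equation}
\label{eq:cocycle}
\Delta_{u+v}\, g(x) = \Delta_u g(x+v) + \Delta_v g(x).
\end{equation}
Let $1 \le k \le d$. For a tuple $h = (h_1,\dots,h_{k-1})$ of vectors, write $\Delta_h = \Delta_{h_1} \cdots \Delta_{h_{k-1}}$. If $Q \in \cP_k$ then $\Delta_h Q$ is affine, and we denote its linear part by $\nabla Q(h) \in \F_q^n$. The map $\nabla Q$ is linear in each $h_i$. Taking the $h_i$ to be standard basis vectors, as in~\cite{montanaro}, shows that $\nabla Q = 0$ if and only if $Q \in \cP_{k-1}$. We will also use the standard fact that a nonzero multilinear polynomial of degree at most $k$ is nonzero on at least a $2^{-k}$ fraction of its inputs.

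A {\em sample of order $k$} from $g$ is a pair $(h,y)$ produced as follows. Choose $h$ and $a \in \F_q \setminus \{0\}$ uniformly. Use $2^{k-1}$ queries to prepare $q^{-n/2} \sum_x \chi(a \Delta_h g(x)) \ket{x}$ by phase kickback. Apply the inverse Fourier transform, measure, and divide the result by $a$ to obtain $y$. This is the basic step of~\cite{roetteler,montanaro}, taken in random directions. For any distribution of pairs, write $p(Q) = \Pr[y = \nabla Q(h)]$. For samples from $g$ we have
\begin{equation}
\label{eq:gowers}
p(Q) = \E_{a,h} \big| \E_x\, \chi(a \Delta_h (g-Q)(x)) \big|^2 \ge \E_a \big| \E_x\, \chi(a(g-Q)(x)) \big|^{2^k} \ge |\corr(Q,g)|^{2^k}.
\end{equation}
The first inequality follows by repeated use of convexity and the bound $\E_w |\E_x \chi(\Delta_w r(x))| \ge |\E_x \chi(r(x))|^2$, which holds for every function $r$. The second follows from (\ref{eq:cor}).

Although $\cP_k$ has dimension $\Theta(n^k)$, far fewer samples suffice to estimate every $p(Q)$.

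\begin{lem}
\label{lem:vc}
For any distribution of pairs $(h,y)$, $O((n^{k-1} + \log(1/\zeta))/\beta^2)$ independent samples suffice to estimate $p(Q)$ to within $\beta$ for all $Q \in \cP_k$ simultaneously, with probability at least $1-\zeta$.
\end{lem}

\begin{proof}
This many samples suffice for any family of sets of VC dimension at most $n^{k-1}$~\cite[Theorem~6.8]{ssbd}. Suppose that the sets $\{(h,y) : y = \nabla Q(h)\}$ shatter $n^{k-1}+1$ pairs $(h^{(j)},y^{(j)})$. The tensors $h^{(j)}_1 \otimes \dots \otimes h^{(j)}_{k-1}$ satisfy a nontrivial linear relation, with coefficients $c_j$ say. Hence $\sum_j c_j \nabla Q(h^{(j)}) = 0$ for every $Q$. Some $Q$ fits all the pairs, so $\sum_j c_j y^{(j)} = 0$ too. If $c_i \neq 0$, any $Q$ that fits all pairs other than the $i$'th must then fit the $i$'th, a contradiction.
\end{proof}

\begin{lem}
\label{lem:list}
Let $1 \le k \le d$ and $0<\theta \le 1$. With $O((n^{k-1}+\log(1/\zeta))\,\theta^{-2^{k+1}})$ quantum queries to $g$, one can produce a list $\cL \subseteq \cP_k$ of size $2^{O(n^{k-1}\log(2/\theta))}$ which, with probability at least $1-\zeta$, contains every $Q \in \cP_k$ such that $|\corr(Q,g)| \ge \theta$.
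\end{lem}

\begin{proof}
Put $\beta = \theta^{2^k}$. Use samples of order $k$ from $g$ to estimate every $p(Q)$ to within $\beta/4$, and list those $Q$ whose estimate is at least $3\beta/4$. If the estimates are accurate, the list contains the required polynomials by (\ref{eq:gowers}), and it is contained in $\mathcal{S} = \{Q : p(Q) \ge \beta/2\}$. It remains to bound $|\mathcal{S}|$, as we may discard the list if it exceeds this bound.

For independent uniform $Q,Q' \in \mathcal{S}$,
\[ \Pr_{Q,Q',h}[\nabla Q(h) = \nabla Q'(h)] \ge \E_{(h,y)} \Big[ \Pr_Q[\nabla Q(h) = y]^2 \Big] \ge \beta^2/4. \]
So, for some fixed $Q'$, at least a $\beta^2/8$ fraction of $Q \in \mathcal{S}$ satisfy $\Pr_h[\nabla(Q-Q')(h)=0] \ge \beta^2/8$. If $k=1$ this forces $Q-Q'$ to be constant, and we are done. If $k \ge 2$, this probability equals $\E_{h,x}\, \chi(R(h,x))$, where $R(h,x) = \nabla(Q-Q')(h) \cdot x$ is a multilinear polynomial of degree at most $k$ in $kn$ variables. By Lemma~\ref{lem:count} there are $2^{O(n^{k-1}\log(2/\theta))}$ possibilities for $R$. Each arises from at most $|\cP_{k-1}| = 2^{O(n^{k-1})}$ polynomials $Q$.
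\end{proof}

Part (a) of the theorem follows. Apply Lemma~\ref{lem:list} with $k=d$, $\theta = \eps/2$ and $\zeta = 0.01$, and add the constant functions to the list. Whether or not $\opt(g) \ge \eps/2$, the list now contains a polynomial of correlation at least $\opt(g)-\eps/2$. Use $O(n^{d-1}\log(2/\eps)/\eps^2)$ classical queries to estimate the correlation of every member to within $\eps/4$, and output the best.

For the rest of the section, let $q=2$. To improve the dependence on $\eps$, we amplify the correlation before differentiating. A {\em template} on a subspace $W \subseteq \F_2^n$ is a family $\tau = (Q_w)_{w \in W}$ of polynomials in $\cP_{d-1}$, and it defines the function
\[ H_\tau(x) = \E_{w \in W}\, (-1)^{g(x+w) + Q_w(x)}. \]
If $W$ is random and $Q_w = \Delta_w f$, then $H_\tau$ is close to $\corr(f,g)(-1)^f$. Recovering a polynomial from its derivatives in this way is an idea of Bogdanov and Viola~\cite{bogdanov}, which Kaufman, Lovett and Porat~\cite{klp} used to bound list sizes. It helps here because a template has degree only $d-1$, so we can hope to find one with $n^{d-2}\poly(1/\eps)$ queries. Once a template is known, the remaining work is cheap.

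\begin{lem}
\label{lem:finish}
Suppose that $\tau$ is a known template and $F \in \cP_d$ satisfies $(-1)^{F(x)} H_\tau(x) \ge \eps/4$ for all but a $\zeta_0 := 2^{-3d-3}$ fraction of $x$. Then $F$ can be found with probability at least $0.99$ using $O(n^{d-1}/\eps)$ quantum queries to $g$.
\end{lem}

\begin{proof}
Amplitude estimation~\cite{bhmt} estimates the acceptance probability of a circuit to within $\beta$, with any constant confidence, from $O(1/\beta)$ uses of the circuit and its inverse. It gives an $O(1/\eps)$-query circuit, controlled on $x$, which finds the sign of $H_\tau(x)$ with error probability at most $\zeta_0$ whenever $|H_\tau(x)| \ge \eps/4$. Let $r(x)$ be the probability that its output bit differs from $F(x)$, so that $\E_x r(x) \le 2\zeta_0$.

Running the circuit on fresh ancillas, flipping the phase according to its output, and uncomputing maps $\ket{x}\ket{0}$ to $(-1)^{F(x)}\ket{x}\ket{0}$, up to an error of norm $2\sqrt{r(x)}$. Errors for different $x$ are orthogonal. So the error is at most $2\sqrt{2\zeta_0}$ on any state whose amplitudes all have modulus $2^{-n/2}$. A sample of order $d$ from $F$ uses $2^{d-1}$ phase queries, each on such a state. Simulating them in this way gives a pair $(h,y)$ with $h$ uniform and
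\[ \Pr[y \neq \nabla F(h)] \le \big(2^d \sqrt{2\zeta_0}\big)^2 = 2^{-d-2}. \]
Hence $p(F) \ge 1 - 2^{-d-2}$, whereas $p(Q) \le 1 - 2^{1-d} + 2^{-d-2}$ whenever $Q - F \notin \cP_{d-1}$. By Lemma~\ref{lem:vc}, $O(n^{d-1})$ simulated samples determine $F$ modulo $\cP_{d-1}$.

This leaves $2^{O(n^{d-1})}$ possibilities, any two of which differ on at least a $2^{1-d}$ fraction of inputs. Run the circuit on $O(n^{d-1})$ random points and choose the possibility that best fits the outputs. By Hoeffding's inequality this is $F$ with high probability.
\end{proof}

There are two obstacles to finding a template. The first is that $\Delta_w g$ need not be correlated with $\Delta_w f$. For example, if $g$ equals $f$ on a subspace and is random elsewhere, then $\Delta_w g$ is useless for every $w$ outside that subspace. The next lemma, proven in Appendix~\ref{sec:template}, shows that the correlated derivatives suffice, provided that we settle for another polynomial which is almost as good as $f$. Norms of functions are taken with respect to the uniform probability measure.

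\begin{lem}
\label{lem:template}
Let $q=2$ and $d \ge 2$. Let $f \in \cP_d$ attain $\rho := \opt(g)$, let $0 < \eta \le \rho$, and set $\theta = \eta^6/10$ and $m = \lceil \log_2(100/\theta^2) \rceil$. Let $W$ be the span of $m$ independent uniform vectors, and let $W_0$ be the span of those $w \in W$ for which $|\corr(\Delta_w f, \Delta_w g)| \ge \theta$. With probability at least $0.99$, there exist $f' \in \cP_d$ and a template $\tau$ on $W$ such that
\[ \corr(f',g) \ge \rho - \eta, \qquad \|H_\tau - \rho\,(-1)^{f'}\|_2 \le \eta, \]
and every polynomial in $\tau$ has the form $\Delta_v f(x+u) + b$ with $v \in W_0$, $u \in W$ and $b \in \F_2$.
\end{lem}

The second obstacle is that we must recognise a useful template without learning the polynomial behind it. For this we use the classical low-degree test. For $\varphi:\F_2^n \to \F_2$, let $\rej(\varphi)$ be the probability that $\Delta_{h_1} \cdots \Delta_{h_{d+1}} \varphi(x) \neq 0$ for independent uniform $x,h_1,\dots,h_{d+1}$. By~\cite{akklr,bkssz}, there is a constant $\kappa \ge 1$, depending only on $d$, such that every $\varphi$ is within relative distance $\kappa \rej(\varphi)$ of $\cP_d$. For a template $\tau$, let $\varphi_\tau(x)$ be 1 if $H_\tau(x)<0$ and 0 otherwise, and let $M_\tau = \Pr_x[|H_\tau(x)| < \eps/4]$.

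We can now state the algorithm. Set $\xi = 2^{-3d-6}\eps/\kappa$ and $\eta = \xi\eps/4$, and define $\theta$ and $m$ from $\eta$ as in Lemma~\ref{lem:template}.

\medskip
\begin{algorithm}[H]
Let $W$ be the span of $m$ independent uniform vectors\;
For each $w \in W$, apply Lemma~\ref{lem:list} to $\Delta_w g$ with $k=d-1$, threshold $\theta$ and $\zeta = 2^{-m}/100$. Let $\cL$ be the union of the lists\;
Call a template on $W$ a {\em candidate} if each of its polynomials is a constant plus a sum of at most $m$ terms $Q(x+u)$ with $Q \in \cL$, $u \in W$. For every candidate $\tau$, estimate $M_\tau$, $\rej(\varphi_\tau)$ and $\corr(\varphi_\tau,g)$ to within $\xi$\;
Among the candidates whose first two estimates are at most $2\xi$, choose one whose third estimate is largest, and run the procedure of Lemma~\ref{lem:finish} on it to obtain $F \in \cP_d$. If there is no such candidate, set $F=0$\;
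Estimate the correlations of $F$, $0$ and $1$ with $g$ to within $\eps/4$, and output the best\;
\caption{Decoding the binary Reed-Muller code of order $d$}
\end{algorithm}
\medskip

We first count queries. Both $1/\theta$ and $|W| \le 2^m$ are $\poly(1/\eps)$, so step 2 uses $n^{d-2}\poly(1/\eps)$ queries. The number $K$ of candidates satisfies
\[ \log_2 K \le |W| \big(1 + m \log_2(1 + |W||\cL|)\big) = n^{d-2}\poly(1/\eps). \]
For step 3, choose $x,h_1,\dots,h_{d+1}$ uniformly and query $g$ classically on all of $x + \operatorname{span}(h_1,\dots,h_{d+1}) + W$. These queries give a bounded unbiased estimate of each of the three quantities, for every candidate at once. After $O(\log(2K)/\xi^2)$ repetitions, all the averages are accurate to within $\xi$ with probability at least $0.99$. So step 3 also uses $n^{d-2}\poly(1/\eps)$ queries. Step 4 uses $O(n^{d-1}/\eps)$, and step 5 uses $O(1/\eps^2)$. The total is as claimed.

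Each step fails with probability at most $0.01$; suppose that none does. It suffices to show that one of the three polynomials in step 5 has correlation at least $\rho - \eps/2$, where $\rho = \opt(g)$. If $\rho < \eps/2$, one of the constants does. So assume $\rho \ge \eps/2$, and take $f$, $f'$ and $\tau$ from Lemma~\ref{lem:template}. The space $W_0$ has a basis of at most $m$ vectors $w$ for which $\Delta_w f \in \cL$. By (\ref{eq:cocycle}), $\tau$ is therefore a candidate. By Markov's inequality, $(-1)^{f'(x)} H_\tau(x) \ge \eps/4$ outside a set of density $(4\eta/\eps)^2 = \xi^2$. Hence
\[ M_\tau \le \xi^2 \le \xi, \qquad \rej(\varphi_\tau) \le 2^{d+1}\xi^2 \le \xi, \qquad \corr(\varphi_\tau,g) \ge \rho - \eta - 2\xi^2 \ge \rho - \xi. \]
Step 4 thus chooses some candidate $\sigma$, and it satisfies $M_\sigma \le 3\xi$, $\rej(\varphi_\sigma) \le 3\xi$ and $\corr(\varphi_\sigma,g) \ge \rho - 3\xi$. By the low-degree test, some $F \in \cP_d$ is within distance $3\kappa\xi$ of $\varphi_\sigma$. Then $(-1)^{F(x)} H_\sigma(x) \ge \eps/4$ outside a set of density $6\kappa\xi \le \zeta_0$, so step 4 finds this $F$. Finally, $\corr(F,g) \ge \rho - 3\xi - 6\kappa\xi \ge \rho - \eps/2$. This proves part (b). The last assertion of Theorem~\ref{thm:main} follows from (b) and Proposition~\ref{prop:lower}.


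\section{Proof of Theorem \ref{thm:small}}

Take the random instance with $q=2$, and write $F_x = (-1)^{f(x)}$ and $G_x = (-1)^{g(x)}$. The dual of $\cP_d$ is the Reed-Muller code of order $n-d-1$, which has minimum distance $2^{d+1}$. So, setting $s = 2^d - 1$, any $2s$ of the signs $F_x$ are independent and uniform. Apart from the bound on $\gamma$, this is the only property of polynomials that we use.

Split each oracle value into signal and noise by writing $G_x = \delta F_x + N_x$. Conditioned on $F$, the $N_x$ are independent, with mean 0 and variance $1-\delta^2$. We will show that it takes many queries to build up terms containing more than $s$ signal factors, and that the remaining terms are useless. The argument is in the spirit of Zhandry's recording technique~\cite{zhandry}. The exponent obtained is the one that Belovs and \v{S}palek~\cite{bs} proved for the $(s+1)$-sum problem on $1/\delta^2$ items.

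For a set $S$ of points, write $G_S = \prod_{x \in S} G_x$, and define $F_S$ and $N_S$ similarly. For a polynomial $\Psi = \sum_{|S| \le T} G_S\, \psi_S$ with vector coefficients, put $|\Psi|^2 = \sum_S \|\psi_S\|^2$ and
\[ \Psi^{(j)} = \delta^j \sum_S \sum_{A \subseteq S,\, |A|=j} F_A\, N_{S \setminus A}\, \psi_S, \qquad \Psi^{(\le s)} = \sum_{j=0}^s \Psi^{(j)}. \]
For a random vector $X$, write $\|X\|_{L^2} = (\E_{F,G} \|X\|^2)^{1/2}$. By conditioning on $F$ and then using $2s$-wise independence, we see that for $|A|,|A'| \le s$,
\[ \E[F_A N_B\, F_{A'} N_{B'}] = [A=A']\,[B=B']\,(1-\delta^2)^{|B|}. \]
Thus $\Psi^{(0)},\dots,\Psi^{(s)}$ are orthogonal, and for $j \le s$ we have
\[ \|\Psi^{(j)}\|_{L^2}^2 = \sum_S \|\psi_S\|^2 \binom{|S|}{j} \delta^{2j} (1-\delta^2)^{|S|-j}. \]
In particular,
\begin{equation}
\label{eq:levels}
\|\Psi^{(s)}\|_{L^2}^2 \le (T\delta^2)^s\, |\Psi|^2, \qquad \|\Psi^{(\le s)} - \Psi^{(0)}\|_{L^2}^2 \le T\delta^2\, |\Psi|^2.
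\end{equation}

We may assume that the algorithm makes $T$ phase queries $O_G \ket{x}\ket{b} = G_x^b \ket{x}\ket{b}$ and measures only at the end. Its state at any time is a multilinear polynomial $\Psi$ in the $G_x$ of degree at most $T$~\cite{bbcmw}. As this is a unit vector for every $G$, Parseval's identity gives $|\Psi|=1$. The truncation $\Psi \mapsto \Psi^{(\le s)}$ fixes the initial state and commutes with the unitaries between queries. We claim that it almost commutes with a query:
\begin{equation}
\label{eq:commute}
\big\| (O_G \Psi)^{(\le s)} - O_G \Psi^{(\le s)} \big\|_{L^2} \le \sqrt{2}\, \delta\, (T\delta^2)^{s/2},
\end{equation}
where $O_G\Psi$ is first made multilinear using $G_x^2=1$.

Components with $b=0$ contribute nothing to (\ref{eq:commute}). Write the component of $\Psi$ with query register $\ket{x}\ket{1}$ as $\alpha + G_x \beta$, where $\alpha$ and $\beta$ do not involve $G_x$. The query turns it into $G_x \alpha + \beta$. From the definition,
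\[ (G_x \alpha)^{(\le s)} = N_x\, \alpha^{(\le s)} + \delta F_x\, \alpha^{(\le s-1)} = G_x\, \alpha^{(\le s)} - \delta F_x\, \alpha^{(s)}, \]
and likewise for $\beta$. Therefore
\[ (G_x \alpha + \beta)^{(\le s)} - G_x\, (\alpha + G_x \beta)^{(\le s)} = \delta F_x \big( G_x \beta^{(s)} - \alpha^{(s)} \big). \]
By (\ref{eq:levels}), the right-hand side has squared norm at most $2\delta^2 (T\delta^2)^s (|\alpha|^2 + |\beta|^2)$. The components for different $x$ are orthogonal, and the quantities $|\alpha|^2+|\beta|^2$ sum to at most 1 over all $x$. This proves (\ref{eq:commute}).

Now let $\Psi$ be the final state. Every step of the algorithm preserves the $L^2$ norm, so the errors in (\ref{eq:commute}) add up over the $T$ queries. Together with (\ref{eq:levels}), this gives
\[ \|\Psi - \Psi^{(0)}\|_{L^2} \le \sqrt{2}\, T\delta\, (T\delta^2)^{s/2} + \sqrt{T}\,\delta. \]
Let $\Pi_f$ again project onto the successful outputs. Since $\Psi^{(0)} = \sum_S N_S \psi_S$, conditioning on $f$ gives
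\[ \|\Pi_f \Psi^{(0)}\|_{L^2}^2 = \sum_S (1-\delta^2)^{|S|}\, \E_f \|\Pi_f \psi_S\|^2 \le \gamma. \]
An $\eps$-decoding algorithm has $\|\Pi_f \Psi\|_{L^2}^2 \ge 0.6$, and $\gamma = o(1)$. So either $T\delta^2 = \Omega(1)$ or $T^{s+2}\delta^{2s+2} = \Omega(1)$. In both cases $T = \Omega(\delta^{-2+2/(s+2)})$. As $\delta = 4\eps$ and $s+2 = 2^d+1$, Theorem~\ref{thm:small} follows.


\appendix

\section{Counting biased polynomials}
\label{sec:count}

We prove Lemma~\ref{lem:count} by the method of~\cite{klp,ss}, which describes a biased polynomial by a few of its derivatives.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $t$ be the least integer with $2^t > 2^{k+1}/\alpha^2$, and suppose that $b = \E_x \chi(R(x))$ has $|b| \ge \alpha$. Given $w_1,\dots,w_t \in \F_q^N$, define
\[ K(x) = \E_{c \in \{0,1\}^t}\ \chi\Big( R\Big(x + \sum_i c_i w_i\Big) - R(x) \Big). \]
For uniform $x,w_1,\dots,w_t$, the $2^t$ points $x + \sum_i c_i w_i$ are uniform and pairwise independent. We can therefore fix the $w_i$ so that $\|K - b\,\chi(-R)\|_2^2 \le 2^{-t}$. Assign to $R$ the label $(w_i, \Delta_{w_i} R)_{i \le t}$. As $k \ge 2$, there are $2^{O(tN^{k-1})}$ labels, and by (\ref{eq:cocycle}) the label determines $K$.

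Suppose that $R'$, with bias $b'$, receives the same label. The triangle inequality gives
\[ \|\chi(R'-R) - b'/b\|_2^2 \le 2^{2-t}/\alpha^2 < 2^{1-k}. \]
If $R'-R$ were not constant, we could write it as $x_i R_1 + R_0$, where $R_0$ and $R_1 \neq 0$ do not involve $x_i$. Averaging over $x_i$ first would give $|\E\, \chi(R'-R)| \le \Pr[R_1=0] \le 1 - 2^{1-k}$. The variance of $\chi(R'-R)$ would then be at least $2^{1-k}$, contradicting the last display. So at most $q$ polynomials share each label.
\end{proof}


\section{Proof of Lemma \ref{lem:template}}
\label{sec:template}

The idea is that if $W_0 \neq W$, then almost all the correlation between $f$ and $g$ comes from an affine subspace $A$. We then replace $f$ with an extension of $f|_A$ that is trivial in the missing directions.

\begin{proof}[Proof of Lemma~\ref{lem:template}]
Let $Z = (-1)^{f+g}$, and write $\hat Z(\ell) = \E_x Z(x)(-1)^{\ell(x)}$ for each linear form $\ell$. Then $\hat Z(0) = \rho$, and $|\hat Z(\ell)| \le \rho$ for all $\ell$ because $f$ is optimal. Put
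\[ \phi(w) = \corr(\Delta_w f, \Delta_w g) = \E_x Z(x) Z(x+w) = \sum_\ell \hat Z(\ell)^2 (-1)^{\ell(w)}. \]
For a linear form $\mu$ on $W$, define
\[ s_\mu = \E_{w \in W}\, \phi(w) (-1)^{\mu(w)} = \sum_{\ell|_W = \mu} \hat Z(\ell)^2, \qquad t_\mu = \max_{\ell|_W = \mu} \hat Z(\ell)^2. \]
Note that $\sum_\mu s_\mu = 1$ and $s_0 \ge \rho^2$.

Two distinct linear forms agree on $W$ with probability $2^{-m}$. By Markov's inequality, with probability at least $0.99$, the sum of $\hat Z(\ell)^2 \hat Z(\ell')^2$ over all ordered pairs $\ell \neq \ell'$ that agree on $W$ is at most $100 \cdot 2^{-m} \le \theta^2$. Fix such a $W$. For every $\mu$ we then have $(s_\mu - t_\mu)^2 \le s_\mu^2 - s_\mu t_\mu \le \theta^2$, and so
\begin{equation}
\label{eq:isolate}
s_\mu \le t_\mu + \theta \le \rho^2 + \theta.
\end{equation}

Write $W = W_0 \oplus W_1$, and let $u_1,\dots,u_c$ be a basis of $W_1$, where possibly $c=0$. If $\mu$ vanishes on $W_0$, then $|\phi(w)| < \theta$ whenever $\mu(w)=1$, which implies $s_0 - s_\mu \le \theta$. For each of these $2^c$ forms $\mu$, it follows that $s_\mu \ge \rho^2 - \theta$ and $t_\mu \ge \rho^2 - 2\theta$. The first inequality shows that $2^c \le 2/\rho^2$, and hence $c \le 1/\rho^2$. By the second, we can choose affine functions $a_1,\dots,a_c$ on $\F_2^n$ such that the linear part of $a_i$ vanishes on $W_0$, takes the value $[i=j]$ at $u_j$, and
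\[ \E[Z\, (-1)^{a_i}] \ge \sqrt{\rho^2 - 2\theta} \ge \rho - 2\theta/\rho. \]

For $P \in \cP_d$, define $L(P) = \rho - \corr(f+P,g) = 2\,\E[Z\, 1_{P=1}]$. This is nonnegative, since $f$ is optimal. If $a$ and $a'$ are affine, then $aa' \in \cP_d$ because $d \ge 2$, and therefore
\[ L(a+a') = L(a) + L(a') - 2L(aa') \le L(a) + L(a'). \]
So $L(a) \le 2c\theta/\rho$ for every $a$ in the span of the $a_i$. Let $A = \{x : a_1(x) = \dots = a_c(x) = 0\}$. This set has density $2^{-c}$, is invariant under translation by $W_0$, and its indicator is the average of $(-1)^a$ over that span. Hence
\begin{equation}
\label{eq:onA}
\E[Z\, 1_A] \ge \rho - 2c\theta/\rho \ge \rho - \eta.
\end{equation}
Let $B(x) = \E_{v \in W_0} Z(x+v)$. Then $\|B\|_2^2$ is the sum of $s_\mu$ over the forms $\mu$ vanishing on $W_0$, and $\E[B\, 1_A] = \E[Z\, 1_A]$. By (\ref{eq:isolate}) and (\ref{eq:onA}),
\begin{align}
\|B - 2^c \rho\, 1_A\|_2^2 &\le 2^c(\rho^2 + \theta) - 2^{c+1}(\rho^2 - 2c\theta) + 2^c \rho^2 \nonumber \\
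&= 2^c (1+4c)\,\theta \le 10\,\theta/\rho^4 \le \eta^2. \label{eq:B}
\end{align}

We can now construct $f'$ and $\tau$. For each $x$, the vector $u(x) = \sum_i a_i(x) u_i$ is the unique $u \in W_1$ such that $x + u \in A$. For a linear form $\lambda$ on $W_1$, define
\[ f_\lambda(x) = f(x + u(x)) + \lambda(u(x)). \]
The map $x \mapsto u(x)$ is affine and $q=2$, so $f_\lambda \in \cP_d$. The average of $(-1)^{f_\lambda}$ over all $\lambda$ is $1_A\,(-1)^f$. By (\ref{eq:onA}), we can fix $\lambda$ so that $f' = f_\lambda$ has $\corr(f',g) \ge \rho - \eta$.

For $w = v + u$ with $v \in W_0$ and $u \in W_1$, let $Q_w(x) = \Delta_v f(x+u) + \lambda(u)$. The template $\tau = (Q_w)_{w \in W}$ has the required form, and
\[ H_\tau(x) = \E_{u \in W_1}\, (-1)^{f(x+u) + \lambda(u)}\, B(x+u). \]
If $B$ is replaced with $2^c \rho\, 1_A$, only the term $u = u(x)$ survives, and the right-hand side becomes $\rho\,(-1)^{f'(x)}$. By (\ref{eq:B}) and the triangle inequality, $\|H_\tau - \rho\,(-1)^{f'}\|_2 \le \eta$.
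\end{proof}


\end{document}
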